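\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{fullpage}
\usepackage[round]{natbib}

\title{A direct proof of the surrogate regret bound\\ for linear-fractional performance metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\assert}[1]{\llbracket #1 \rrbracket}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\regret}{\mathrm{Reg}}
\newcommand{\riskc}{\mathrm{risk}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FN}{\mathrm{FN}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\vech}{\boldsymbol{h}}

\begin{document}

\maketitle

\begin{abstract}
We revisit a theorem of Kot{\l}owski and Dembczy{\'n}ski on linear-fractional
classification metrics, such as the $F_\beta$-measure and the Jaccard coefficient.
It bounds the regret of an optimally thresholded function $f$ by a multiple of the
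square root of the regret of $f$ under a strongly proper composite loss.
The existing proof sets up a cost-sensitive classification problem, solves it, and
computes its conditional regret. We show that this auxiliary problem never has to
be solved. One identity compares the thresholded classifier directly with the
maximizer of the metric, and the Cauchy--Schwarz inequality then gives the theorem
with its original constant. The argument also covers micro-averaged multilabel
metrics. Integrating the same identity over the threshold improves the
constant by a factor of two, which is best possible.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

When one class is rare, binary classifiers are often judged by the $F_\beta$-measure,
the Jaccard coefficient or the AM measure. Each of these is a ratio of two affine
functions of the false positives and false negatives. A common way to optimize such a
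metric is to fit a real-valued function $f$ with an ordinary loss, such as the
logistic loss, and afterwards to pick the threshold on $f$ that scores best.
\citet{KD17} justified this practice by proving that, for every strongly proper
composite loss, the regret of the resulting classifier is at most an explicit constant
times the square root of the surrogate regret of $f$.

In this paper, we give a simpler proof of their theorem. The original proof
analyzes the classifier that is optimal for the \emph{true} class probabilities
under certain misclassification costs. Ours uses only that a thresholded classifier
is, by definition, optimal for the \emph{estimated} probabilities. This fact can be
tested against any competitor, so we test it against the maximizer of the metric, whose
form we never need to know. The cost-sensitive Bayes classifier, the formula for its
conditional regret, and the accompanying case analysis all drop out.

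What remains is an identity that is linear in the classifier. It can therefore be
averaged over labels, which gives the bound for micro-averaging, or over thresholds,
which halves the constant. Neither extension is needed for the main proof.

\subsection{Related work}

The closest work is \citet{KD17}, whose statements we cite by their numbers in
the arXiv version. Their proof has two parts. Proposition~4, which builds on
\citet{Parambath14}, passes from the metric to a cost-sensitive regret.
Proposition~5, which builds on \citet{Menon13} and \citet{Agarwal14}, passes from
there to the surrogate regret. The later proofs of the bound that we know of,
given by \citet{NJ16} and \citet{Jasinska20} for multilabel problems, keep these two parts.
For the $F_\beta$-measure, \citet{Chzhen19} derives an exact regret formula after
identifying the optimal classifier through a fixed-point equation. Our identity
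(\ref{eq:identity}) is a formula of the same kind, obtained without that identification.
\citet{Mao25} also reduce linear-fractional metrics to cost-sensitive learning,
but with surrogates that depend on the costs.

The tools we keep are standard. Subtracting the numerator of a ratio from its
denominator times the optimal value is the device of \citet{Dinkelbach67}. It is also
the first step of \citet{KD17}, and our threshold is theirs and that of \citet{Koyejo14}.
Plug-in bounds are classical \citep[Theorem~2.2]{DGL96}, and the idea of exploiting
optimality under the estimated probabilities appears, for instance, in the analysis
of algorithms for complex metrics by \citet{Narasimhan15} and \citet{Kotlowski24}.
Our contribution to the main proof is to notice that these two steps fit together with
nothing in between and with no loss in the constant.

Integration over thresholds underlies the representation of proper losses as mixtures
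of cost-sensitive losses \citep{Schervish89,RW09}. There the cost varies with the
threshold, while in our argument it stays fixed. For cost-sensitive classification,
\citet{NA13} bound the regret of a tuned threshold by a ranking regret, and
\citet{PerezLebel25} bound the regret that remains after recalibration.
We have not found the halved constant of Theorem~\ref{thm:sharp} in the literature.

\subsection{Outline}

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:main} states the
theorem, and Section~\ref{sec:proof} contains the new proof.
Section~\ref{sec:sharp} determines the optimal constant,
Section~\ref{sec:multilabel} treats multilabel metrics, and
Section~\ref{sec:summary} concludes.

\section{Problem setting}
\label{sec:setting}

\subsection{Binary classification}

Let $(x,y)$ be a random pair in $X \times \{-1,1\}$ with an arbitrary distribution,
and let $\eta(x) = \Pr(y=1 \mid x)$. All functions on $X$ are taken to be measurable,
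and we omit the argument $x$ inside expectations. The \emph{false positives} and
\emph{false negatives} of a classifier $h \colon X \to \{-1,1\}$ are
\begin{equation}
\label{eq:fpfn}
\begin{aligned}
\FP(h) &= \Pr(h(x)=1,\, y=-1) = \tfrac12\,\E[(1-\eta)(1+h)],\\
\FN(h) &= \Pr(h(x)=-1,\, y=1) = \tfrac12\,\E[\eta\,(1-h)].
\end{aligned}
\end{equation}
A \emph{linear-fractional metric} has the form
\[
\Psi(h) = \frac{A(h)}{B(h)}
= \frac{a_0 + a_1 \FP(h) + a_2 \FN(h)}{b_0 + b_1 \FP(h) + b_2 \FN(h)},
\]
with coefficients that may depend on the distribution. As in \citet{KD17},
$h^*$ denotes any maximizer of $\Psi$ over all classifiers. We put $\Psi^* = \Psi(h^*)$
and define the \emph{$\Psi$-regret} by $\regret_\Psi(h) = \Psi^* - \Psi(h) \geq 0$.

\subsection{Strongly proper composite losses}

For a loss $\ell(y,v)$ and $p \in [0,1]$, let
$\riskc_\ell(p,v) = p\,\ell(1,v) + (1-p)\,\ell(-1,v)$. Let $\psi$ be a strictly
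increasing \emph{link function} on $[0,1]$, possibly infinite at the endpoints, and let
$\lambda > 0$. The loss is \emph{$\lambda$-strongly proper composite} with link $\psi$
\citep{Agarwal14} if
\[
\riskc_\ell(p,\psi(q)) - \riskc_\ell(p,\psi(p)) \geq \frac{\lambda}{2}(p-q)^2
\qquad \text{for all } p,q \in [0,1].
\]
The logistic, exponential and squared-error losses are examples.
A function $f \colon X \to \mathbb{R}$ with values in the range of $\psi$ defines the
probability estimate $\heta = \psi^{-1} \circ f$. Its \emph{$\ell$-regret} is
$\regret_\ell(f) = \E[\riskc_\ell(\eta,f) - \riskc_\ell(\eta,\psi(\eta))]$, so the
definition gives
\begin{equation}
\label{eq:proper}
\E[(\eta - \heta)^2] \leq \frac{2}{\lambda}\,\regret_\ell(f).
\end{equation}
We assume $\regret_\ell(f) < \infty$, since the bounds below are otherwise trivial.

Thresholding $f$ at $\theta$ gives the classifier $h_{f,\theta} = \sgn(f - \theta)$, where
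$\sgn(0)=1$. We allow $\theta = \pm\infty$, and set $\psi(t) = -\infty$ for $t<0$ and
$\psi(t) = +\infty$ for $t>1$. Then
\begin{equation}
\label{eq:threshold}
h_{f,\psi(t)} = \sgn(\heta - t) \qquad \text{for every } t \in \mathbb{R}.
\end{equation}
Infinite thresholds are only a convenience. When $B$ is bounded away from zero,
$\Psi(h_{f,\theta}) \to \Psi(h_{f,\pm\infty})$ as $\theta \to \pm\infty$ by dominated
convergence, so they do not change $\sup_\theta \Psi(h_{f,\theta})$.
Properties (\ref{eq:proper}) and (\ref{eq:threshold}) are all that we use about the
loss.\footnote{For the squared-error loss one may let $f$ take values outside $[-1,1]$.
Both properties then hold with $\psi(t) = 2t-1$ on the whole real line.}

\section{Main result}
\label{sec:main}

The following two statements are Lemma~1 and Theorem~2 of \citet{KD17}.

\begin{lemma}
\label{lemma:main}
Let $\Psi$ be a linear-fractional metric with $B(h) \geq \gamma > 0$ for every
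classifier $h$, and with
\[
C = \frac{1}{\gamma}\big(\Psi^*(b_1+b_2) - (a_1+a_2)\big) > 0.
\]
Let $\ell$ be $\lambda$-strongly proper composite with link $\psi$. Put
$\alpha = (\Psi^* b_1 - a_1)/(\gamma C)$ and $\theta^* = \psi(\alpha)$.
Then every $f$ satisfies
\[
\regret_\Psi(h_{f,\theta^*}) \leq C \sqrt{\frac{2}{\lambda}} \sqrt{\regret_\ell(f)}.
\]
\end{lemma}

We prove the lemma in Section~\ref{sec:proof}. Its threshold does not depend on $f$, but
it involves the unknown value $\Psi^*$. The main theorem replaces it with a tuned threshold.

\begin{theorem}
\label{thm:main}
In the setting of Lemma~\ref{lemma:main}, let $\theta^*_f$ maximize
$\Psi(h_{f,\theta})$ over $\theta$. Then
\[
\regret_\Psi(h_{f,\theta^*_f}) \leq C \sqrt{\frac{2}{\lambda}} \sqrt{\regret_\ell(f)}.
\]
\end{theorem}
\begin{proof}
Combine Lemma~\ref{lemma:main} with $\Psi(h_{f,\theta^*_f}) \geq \Psi(h_{f,\theta^*})$.
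\end{proof}

The original statements assume that $\Psi$ is non-increasing in $\FP$ and $\FN$, and
record $C>0$ as a consequence. We have kept only the consequence, which loses nothing.
Indeed, with $u_i = \Psi^* b_i - a_i$, we have
\[
B \cdot (\Psi^* - \Psi) = u_1\big(\FP - \FP(h^*)\big) + u_2\big(\FN - \FN(h^*)\big)
\]
as functions of $(\FP,\FN)$. If $\Psi$ is non-increasing, a small change of one argument
at the optimum shows that $u_1,u_2 \geq 0$. Hence $\gamma C = u_1+u_2$ is positive
unless $u_1=u_2=0$, and in that case every regret vanishes and the bounds read $0 \leq 0$.

\section{Proof of Lemma~\ref{lemma:main}}
\label{sec:proof}

\begin{proof}
For any classifier $h$, let $d = (h^* - h)/2$, so that $|d| \leq 1$. By (\ref{eq:fpfn}),
replacing $h^*$ with $h$ adds $\E[(\eta-1)d]$ to $\FP$ and $\E[\eta d]$ to $\FN$.
The quantity $B(h)\regret_\Psi(h) = \Psi^* B(h) - A(h)$ vanishes at $h^*$ and is affine in
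$(\FP,\FN)$, with slopes $\gamma C \alpha$ and $\gamma C (1-\alpha)$. Therefore
\begin{equation}
\label{eq:identity}
B(h)\,\regret_\Psi(h) = \gamma C\; \E[(\eta - \alpha)\,d].
\end{equation}
Now take $h = h_{f,\theta^*} = \sgn(\heta - \alpha)$. Then
$(\heta-\alpha)h = |\heta - \alpha| \geq (\heta-\alpha)h^*$, that is,
$(\heta - \alpha)\,d \leq 0$. Hence
\begin{equation}
\label{eq:chain}
\frac{\regret_\Psi(h)}{C}
\;\leq\; \E[(\eta-\alpha)\,d]
\;\leq\; \E[(\eta-\heta)\,d]
\;\leq\; \sqrt{\E[(\eta-\heta)^2]}
\;\leq\; \sqrt{\frac{2}{\lambda}\,\regret_\ell(f)}.
\end{equation}
The four steps use, in order, (\ref{eq:identity}) with $B(h) \geq \gamma$ and
$\regret_\Psi(h) \geq 0$, the inequality $(\heta-\alpha)\,d \leq 0$,
Cauchy--Schwarz with $|d| \leq 1$, and (\ref{eq:proper}).
\end{proof}

This completes the proof of Theorem~\ref{thm:main}. To see what has been saved, note that
the original proof also starts by clearing the denominator. It then differentiates $\Psi$
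to check that the slopes are legitimate costs, and exchanges $h^*$ for a third classifier,
the minimizer of the cost-sensitive risk. It determines this minimizer, computes the
conditional regret relative to it, and bounds that regret by distinguishing the positions
of $\eta$ and $\heta$ relative to $\alpha$. In the proof above, the third classifier and
these three computations are replaced by the inequality $|z| \geq \pm z$, and only the sign
of the sum of the slopes matters.

\section{The optimal constant}
\label{sec:sharp}

\citet{KD17} observe that the bound of Lemma~\ref{lemma:main} is tight.
This is not so for Theorem~\ref{thm:main}. The tuned threshold competes with every
threshold near $\theta^*$, and we can profit from this by integrating (\ref{eq:identity}).

\begin{theorem}
\label{thm:sharp}
In the setting of Theorem~\ref{thm:main},
\[
\regret_\Psi(h_{f,\theta^*_f}) \leq \frac{C}{2} \sqrt{\frac{2}{\lambda}} \sqrt{\regret_\ell(f)}.
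\]
The factor $1/2$ cannot be replaced by a smaller universal constant.
\end{theorem}
\begin{proof}
Let $\rho = \regret_\Psi(h_{f,\theta^*_f})/C$, which we may assume to be positive, and let
$h_t = \sgn(\heta - t)$. For this classifier, $d = h^* \assert{h_t \neq h^*}$, where
$\assert{\cdot}$ is the indicator. By (\ref{eq:threshold}), the optimality of $\theta^*_f$,
and (\ref{eq:identity}),
\[
\rho \leq \frac{\regret_\Psi(h_t)}{C} \leq \E\big[h^*(\eta-\alpha)\,\assert{h_t \neq h^*}\big]
\qquad \text{for every } t \in \mathbb{R}.
\]
Integrate over $t \in [\alpha-w,\alpha+w]$, where $w>0$. By Fubini's theorem,
$2w\rho \leq \E[r\mu]$, where $r = h^* \cdot (\eta-\alpha)$ and $\mu(x)$ is the length of
the set of $t$ in this interval with $h_t(x) \neq h^*(x)$. Each such $t$ satisfies
$h^*\heta \leq h^* t \leq h^*\alpha + w$. Thus $0 \leq \mu \leq \max\{s,0\}$, where
$s = w + h^* \cdot (\alpha - \heta)$. Either $r\mu \leq 0$ or $r\mu \leq rs$, and in both cases
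\[
r\mu \leq \frac{(r+s)^2}{4} = \frac{\big(w + h^* \cdot (\eta-\heta)\big)^2}{4}
\leq \frac{w^2 + (\eta-\heta)^2}{2}.
\]
It follows that $4w\rho - w^2 \leq \E[(\eta-\heta)^2]$. The choice $w = 2\rho$ gives
$4\rho^2 \leq \E[(\eta-\heta)^2]$, and (\ref{eq:proper}) yields the bound.

For the last claim, take the accuracy $\Psi = 1 - \FP - \FN$ and the loss
$\ell(y,v) = (y-v)^2$, so that $\gamma=1$, $C = 2$ and $\lambda = 8$. Let $X$ consist of two
equally likely points with $\eta = \frac12 \pm \epsilon$, where $0 < \epsilon \leq \frac12$,
and let $f \equiv 0$. Every $h_{f,\theta}$ is constant and has accuracy $\frac12$, while
$\Psi^* = \frac12 + \epsilon$. Also $\regret_\ell(f) = \E[(2\eta-1)^2] = 4\epsilon^2$.
Both sides of the bound equal $\epsilon$.
\end{proof}

\section{Multilabel classification}
\label{sec:multilabel}

Suppose that each instance has $m$ labels $y_1,\ldots,y_m \in \{-1,1\}$. Let $f_i$ be a
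real-valued function for label $y_i$, with $\ell$-regret $\regret^i_\ell(f_i)$.
A macro-averaged metric is a mean of $m$ binary metrics, so the results above apply to it
term by term. The \emph{micro-averaged} metric $\Psi_{\mathrm{micro}}$ of a classifier
$\vech = (h_1,\ldots,h_m)$ evaluates $\Psi$ at the label averages of the false positives and
of the false negatives. Its regret bound, Theorem~7 of \citet{KD17}, can be read off from
(\ref{eq:chain}).

\begin{theorem}
\label{thm:micro}
Let the assumptions of Lemma~\ref{lemma:main} hold for $\ell$ and $\Psi_{\mathrm{micro}}$,
with $\Psi^*$ the maximum of $\Psi_{\mathrm{micro}}$. Let
$\vech_{f,\theta} = (h_{f_1,\theta},\ldots,h_{f_m,\theta})$, and let $\theta^*_f$ maximize
$\Psi_{\mathrm{micro}}(\vech_{f,\theta})$. Then
\[
\Psi^* - \Psi_{\mathrm{micro}}(\vech_{f,\theta^*_f})
\leq \sqrt{\frac{2}{\lambda}}\, \frac{C}{m} \sum_{i=1}^m \sqrt{\regret^i_\ell(f_i)}.
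\]
\end{theorem}
\begin{proof}
Draw $i$ uniformly from $\{1,\ldots,m\}$, independently of the data. Consider the binary
problem with instance $(x,i)$, label $y_i$ and function $f(x,i) = f_i(x)$. Its classifiers
are exactly the multilabel classifiers, and its metric $\Psi$ is $\Psi_{\mathrm{micro}}$.
The first two steps of (\ref{eq:chain}) bound the regret at $\theta^*$, and hence at
$\theta^*_f$, by $C\,\E[(\eta-\heta)\,d]$. Apply the last two steps conditionally on $i$,
and average over $i$.
\end{proof}

\section{Summary}
\label{sec:summary}

We have proved the regret bound of \citet{KD17} from one linear identity and the
Cauchy--Schwarz inequality. The proof keeps the original constant and threshold, holds for
every distribution, and does not require the form of any optimal classifier. Averaging the
identity over labels recovers the bound for micro-averaged metrics. Averaging it over
thresholds shows that the optimal constant for a tuned threshold is half the original one.

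\end{document}
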